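# The Size of Threshold Networks of Any Fan-in for Classification Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We bound the worst-case *size* of a threshold network of *fan-in* Δ which solves a dichotomy of m examples from $\mathbb R^n$. The network may be any acyclic graph with real weights. We first show that $O(m/\Delta+\sqrt m)$ neurons always suffice. We then give one formula in m, n, Δ and D/d, the ratio of the largest to the smallest distance between the two classes. For every fixed $0<\varepsilon\le1$ it bounds the *size* from both sides, up to constant factors and a factor $m^{\pm\varepsilon}$ in D/d. The lower bound assumes $D/d\ge4$ and $m\le(D/2d)^n$. Under the same assumptions, the worst-case *size* for unlimited *fan-in* is $\Theta\big(\sqrt{m/\log m}+\min\{\log(D/d),\sqrt m\}\big)$.

**Keywords**—threshold networks, *size* complexity, limited *fan-in*, classification problems, Fisher information.

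## 1. Introduction

A feedforward neural network (NN) with enough neurons can fit any consistent finite data-set. The question of how many neurons are needed has been approached in two ways:

- by comparing the number of examples with the number of functions a NN can compute;
- by measuring the geometry of the data-set, in particular how close the classes come to one another.

Beiu and de Pauw [6] estimated the *size* from four parameters: the number of examples, the dimension, the *fan-in* and the ratio D/d. We keep their parameters and their model, in which any neuron may read the inputs and any earlier neuron.

For threshold neurons we obtain an upper bound free of both the dimension and D/d, and then a formula showing how the *size* depends on all four parameters. Provided that m well-separated points fit in the available space, the formula gives the order of the worst-case *size* outside a transition range. Inside that range a gap of at most $O(\log m)$ may remain.

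Section 2 fixes the notations and Section 3 reviews earlier work. Section 4 gives the constructions, the tools for the lower bounds, and the main result (Proposition 10).

## 2. Notations

A *network* is an acyclic graph with n real inputs. Each *neuron* outputs 1 if an affine function of its incoming values is nonnegative, and 0 otherwise. It has at most $\Delta\ge2$ incoming edges, counting those from inputs and those from neurons. The *size* is the number of neurons. They are numbered in topological order, and the last one is the output. Depth and weights are unrestricted. A Boolean gate with two inputs costs $O(1)$ neurons.

The weighted sum of neuron g is

$$t_g(x)=h_g\cdot x+\theta_g, \tag{1}$$

where $h_g\in\mathbb R^n$ is fixed and $\theta_g$ depends only on the outputs of earlier neurons. The neuron *reads* coordinate i if $h_{g,i}\ne0$. If it reads $k_g$ coordinates, then $\theta_g$ takes at most $2^{\Delta-k_g}$ values.

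The *pattern* of x is the list of the outputs of all the neurons. A *cell* is the set of all points having a given pattern. Two points are *separated* if their patterns differ.

A *dichotomy* consists of two disjoint nonempty sets of examples, positive and negative. The smallest and largest Euclidean distances between opposite examples are d and D. For $m\ge2$ and $L\ge2$, let

$$S=S(m,n,L,\Delta)$$

be the least *size* sufficient for every dichotomy of at most m examples from $\mathbb R^n$ with $D/d\le2^L$. Logarithms have base 2, and $a_+=\max\{a,0\}$. Put

$$B=\frac m{\Delta\log m}+\sqrt{\frac m{\log m}},\qquad T(\ell)=\min_{k=1,\dots,\Delta}\Big\lceil\frac nk\Big\rceil\big(\ell+2^{\ell+k-\Delta}\big), \tag{2}$$

with $T(\ell)=T(1)$ for $\ell<1$, and

$$F(\ell)=B+\min\{L,\sqrt m\}+\min\{T(\ell),\,m/\Delta\}. \tag{3}$$

Here B will be the cost of storing the labels, and $T(\ell)$ the cost of measuring the input to ℓ bits, k coordinates at a time.

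The letters c and C denote positive absolute constants which may change from line to line. Implied constants are absolute unless we say otherwise.

## 3. Previous Results

For Boolean inputs, Neciporuk [14] and Lupanov [12] showed that the hardest functions of ν variables need $\Theta(\sqrt{2^\nu/\nu})$ threshold gates of unlimited *fan-in*. Partial functions and gates of constant *fan-in* were treated by Andreev [1]. For real inputs, the closest results are the following.

- Baum [2] used $\lceil m/n\rceil$ hidden neurons for examples in general position.
- Beiu and de Pauw [6], building on [4], estimated the *size* by
$$\frac{mn\{\lceil\log(D/d)\rceil+2\}}{\Delta^2\log\Delta}<size<\frac{mn\{\lceil\log(D/d)\rceil+2\}}{\Delta^2}. \tag{4}$$
Their argument supposes that the bits of the weights can encode the data-set with almost no loss. Related entropy bounds for limited weights appear in [5].
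- Vershynin [18] reached $\sqrt m$ neurons, up to logarithms, for points on the unit sphere at mutual distances at least δ. There is an extra term exponential in $1/\delta^2$.
- Rajput, Sreenivasan, Papailiopoulos and Karbasi [15] improved this to $O\big((1/\delta+\sqrt m)\log^2m\big)$ in the unit ball. They also showed that about $\delta^{-1/2}$ neurons can be necessary.

The last two results allow unlimited *fan-in* and concern strictly layered NNs. Our lower bounds apply to those NNs too. Our constructions use the shortcut connections allowed in [6], which is why their dependence on D/d can be logarithmic. Like [15], they first give distinct binary codes to the examples, then shorten the codes, and finally look up the labels.

## 4. Size Bounds

We begin by reducing classification to separation. The proof combines Lupanov's theorem, Miltersen's hashing by error-correcting codes [13], and a cascade of tables as in [8].

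**Proposition 1.** *If a network of size s separates every pair of opposite examples, then the dichotomy can be solved with $O(s+B)$ neurons.*

*Proof.* We first show that any Boolean function of ν variables, that is, any table of $M=2^\nu$ bits, costs

$$O\big(M/(\Delta\nu)+\sqrt{M/\nu}\big). \tag{5}$$

We may take ν large. Recall that all the minterms of a variables, and hence a multiplexer with a address bits, cost $O(2^a)$.

Suppose $\Delta\le M^{1/3}$. Split the variables into three blocks, taking $M/(uw)$, u and w values, where u and w are powers of two with $\Delta/2<u\le\Delta$ and $\nu/8<w\le\nu/4$. Compute all $2^w$ functions of the third block, and their conjunctions with each minterm of the second. This costs $O(\nu M^{7/12})$. For each value of the first block, the remaining function is one OR of u such conjunctions. These ORs and a multiplexer cost $O(M/(\Delta\nu))$, which dominates.

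Suppose $\Delta>M^{1/3}$. By [12], any function of a variables has a threshold circuit with at most $C\sqrt{2^a/a}$ gates. Its *fan-in* is at most $a+C\sqrt{2^a/a}$. Take the largest $a\le\nu$ for which this is at most Δ. If $a=\nu$ we are done. Otherwise $2^a/a=\Theta(\Delta^2)$ and $a=\Theta(\nu)$. Computing all $M/2^a$ subfunctions and selecting one costs $O(\Delta M/2^a)=O(M/(\Delta\nu))$. This proves (5).

By Spielman [16], there is a Boolean circuit of $O(s)$ two-input gates which maps distinct s-bit words to words differing in a fixed positive fraction of their positions. Apply it to the patterns. By a union bound, some $O(\log m)$ positions distinguish all the patterns of the examples. Call the resulting words *keys*. Each key has a well-defined label.

Suppose at most $2^a$ keys remain, starting from $a=\lceil\log m\rceil$. Under a random GF(2)-linear map to $a+1$ bits, each of them collides with another with probability below 1/2. Fix a map for which at most half of them collide. One table records which addresses hold exactly one remaining key, and a second table records its label. Continue with the colliding keys and $a-1$.

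The output is the label from the first stage whose first table answers yes. The costs (5) sum to $O(B)$, and the linear maps cost $O(\log^3m)=O(B)$. □

The next construction needs no assumption on distances.

**Proposition 2.** *Let b be an integer with $1\le b\le\Delta/2$. For any m distinct points in $\mathbb R^n$, there is a network of size $O(1+m/\Delta+\sqrt{m/b})$ having fewer than 2b of them in each cell. In particular,*

$$S=O(m/\Delta+\sqrt m). \tag{6}$$

*Proof.* Any 2a distinct points are distinguished by at most $2a-1$ coordinates, since we can keep adding a coordinate which distinguishes a new pair. A generic linear form in these coordinates, or in any larger set of coordinates, is injective on the 2a points. It therefore has a threshold with a of them on each side.

Put $t=\min\{\lfloor\Delta/2\rfloor,\lceil\sqrt{mb}\rceil\}$, and start with all the points in one *group*. While a group has at least 2t points, use one neuron to divide it into two groups of at least t points. Two more neurons compute their indicators. At a cost of $O(1+m/t)$ we obtain groups of fewer than 2t points, each with its indicator $1_G$.

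We now divide the groups into *parts*, each group being initially one part. A group is unfinished if it has a part with at least 2b points. Select $q=\lfloor\Delta/(2b)\rfloor$ unfinished groups, or all of them if there are fewer. In each, select 2b points of one part and at most $2b-1$ coordinates distinguishing them.

Let h be a generic form in all the selected coordinates. For suitable numbers $\theta_G$, the single neuron testing

$$h\cdot x\ \ge\sum_{G\text{ selected}}\theta_G\,1_G(x)$$

divides every selected part into two parts of at least b points. Its *fan-in* is at most $2bq\le\Delta$. Leave the other parts unchanged, and repeat.

There are at most m/b divisions in all, so at most $m/(bq)\le4m/\Delta$ neurons serve q groups. Every other neuron serves the group which finishes last, and that group is divided fewer than 2t/b times. The total is $O(1+m/t+m/\Delta+t/b)$, as claimed.

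Taking $b=1$ and applying Proposition 1 gives (6). □

By (6), S and F both lie between positive constants when m is bounded. **From now on we may therefore assume that m exceeds a large absolute constant.**

**Proposition 3.** *Let z be a linear form in $k\le\Delta$ coordinates, and divide a half-open interval into $2^\ell$ equal half-open pieces. Then $O(\ell+2^{\ell+k-\Delta})$ neurons separate any two points whose values of z lie in different pieces.*

*Proof.* Normalize the interval to [0,1). We compute the binary digits $\beta_1,\dots,\beta_\ell$ of z by successive approximation. Let $p=\Delta-k$. For $j\le p+1$, one neuron computes $\beta_j$ by testing $z\ge\sum_{i<j}\beta_i2^{-i}+2^{-j}$.

For larger j, put $e=j-1-p$, and use $2^e$ neurons testing

$$z\ \ge\ a2^{-e}+\sum_{e<i<j}\beta_i2^{-i}+2^{-j},\qquad a=0,\dots,2^e-1 .$$

If A is the integer with digits $\beta_1\dots\beta_e$, exactly $A+\beta_j$ of these tests succeed. Hence $\beta_j$ is the sum modulo 2 of their outputs and $\beta_e$, which costs $O(2^e)$. Summing over j proves the claim. □

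We apply this to random projections with randomly shifted grids, a device from locality-sensitive hashing [9].

**Proposition 4.** *For $0<\varepsilon\le1$, we have $S=O\big(B+T(L+\varepsilon\log m)/\varepsilon\big)$.*

*Proof.* Move the origin to an example, so that all examples have norm at most 2D. Take the k attaining $T(L+\varepsilon\log m)$, and split the coordinates into $\lceil n/k\rceil$ blocks of at most k. Let w be a standard Gaussian vector. For each block I put $z_I(x)=\sum_{i\in I}w_ix_i$.

Set $\lambda=8m^{\varepsilon/2}$ and $\eta=d/\lambda$. Quantize each $z_I$ on a grid of step η, with an independent uniform shift, over an interval containing $[-\lambda D,\lambda D]$. It is enough to take $\ell=\lceil L+2\log\lambda+2\rceil\le L+\varepsilon\log m+9$. By Proposition 3, all the blocks together cost $O(T(L+\varepsilon\log m))$.

Fix opposite examples x and y, and let $u=x-y$. Since $E\sum_Iz_I(x)^2=|x|^2$, the probability that some $z_I(x)$ or $z_I(y)$ falls outside $[-\lambda D,\lambda D]$ is at most $8/\lambda^2$. Given w, the probability that x and y share a piece of every grid, extended to the whole line, is

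$$\prod_I\big(1-|z_I(u)|/\eta\big)_+\ \le\ e^{-|w\cdot u|/\eta}.$$

The density of $w\cdot u$ is at most $1/(\sqrt{2\pi}\,d)$, so the right-hand side has expectation at most $1/\lambda$. The pair thus fails to be separated with probability at most $2/\lambda<m^{-\varepsilon/2}$.

With $\lceil4/\varepsilon\rceil$ independent copies this probability is below $m^{-2}$. Some outcome therefore separates all opposite pairs, and Proposition 1 applies. □

For large *fan-in*, the term $\sqrt m$ in (6) can be lowered in every dimension. We need a geometric fact.

**Proposition 5.** *Given r segments with linearly independent directions, some affine function of at most r coordinates has strictly opposite signs at the two ends of at least r/2 of them.*

*Proof.* Keep r coordinates on which the directions remain independent, and map x to (x,1). Segment i then spans a two-dimensional subspace $P_i$. The $P_i$ together span at least r dimensions.

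Call a set J of indices *good* if there are interior points $p_i$ of the segments $i\in J$ whose linear span contains no $P_i$ with $i\in J$. A generic linear form vanishing on this span changes sign on each of these segments. Take a largest good set J, with span A. We show that $|J|\ge r/2$.

First, every $P_i$ contains a nonzero vector of A. This is clear for $i\in J$. If it failed for some $i\notin J$, the interior points of segment i would span infinitely many different lines modulo A. The $P_j$ with $j\in J$ give only finitely many lines modulo A. Choosing $p_i$ off these lines would make $J\cup\{i\}$ good.

Modulo A, each $P_i$ thus has dimension at most one, and together they span at least $r-|J|$ dimensions. We can therefore choose interior points on $r-|J|$ different segments which are independent modulo A. Their span meets A only in 0, so it contains no $P_i$. These segments form a good set, whence $r-|J|\le|J|$. □

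**Proposition 6.** $S=O\big(B+\min\{L,\sqrt m\}+m/\Delta\big)$.

*Proof.* By (6) we may assume $\Delta>4\sqrt m$ and $L<\sqrt m$. We may also lower Δ to at most $\lceil\sqrt{m\log m}\rceil$, since this changes the claimed bound only by a constant factor. Put $r=\lfloor\Delta/2\rfloor$ and $b=\lceil\log m\rceil$. Apply Proposition 2, at cost $O(B+m/\Delta)$.

Suppose that r different cells each contain a pair of examples, and that the r differences are linearly independent. Proposition 5 gives one neuron which raises the number of occupied cells by at least r/2. Repeat this as long as possible, which is at most 2m/r times.

Now take a maximal family of such pairs, in different cells and with independent differences. It has fewer than r members, so its cells contain fewer than $b\Delta$ examples. Proposition 2 separates all of these at cost $O(b+\sqrt{b\Delta})=O(B)$. By maximality, the difference of any pair still unseparated lies in one subspace V of dimension below r.

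We next rescale the coordinates. With the origin at an example, let $\rho_i^2$ be the sum of $x_i^2$ over all the examples x. Then $\sum_i\rho_i^2\le4mD^2$. Drop the coordinates with $\rho_i=0$ and divide the others by $\rho_i$. The examples now lie in a cube with side $[-1,1]$. Any two opposite examples differ by at least $2^{-L-1}/\sqrt m$ in some coordinate.

Write a basis of the rescaled V as the columns of a matrix. Choose a set I of $\dim V$ rows whose determinant has the largest absolute value. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. So the difference u of any unseparated opposite pair satisfies

$$\max_{i\in I}|u_i|\ \ge\ 2^{-L-1}/(r\sqrt m).$$

Let z be a form in the coordinates I, with independent coefficients uniform in $[-1,1]$. Then $|z(u)|\le2^{-L-1}/(rm^{5/2})$ has probability at most $m^{-2}$. Fix z for which this happens for none of the remaining opposite pairs.

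On the examples $|z|<r$. Proposition 3 separates the remaining pairs with $\ell=L+O(\log m)\le\Delta/2$ and $k\le\Delta/2$, at cost $O(\ell)$. Proposition 1 completes the proof. □

We turn to the lower bounds. Since $F=O(m)$, **we may assume $S\le m$.** The first argument is the usual count [3]. The *table* of a network on a list of points is the list of their patterns.

**Proposition 7.** *If $n,s\le m$ and $f=\min\{\Delta,n+s\}$, the networks of size s have at most $m^{Csf}$ tables on any list of at most $m^2$ points. Moreover, for every n with $m\le2^{n(L-1)}$, we have $S\ge cB$.*

*Proof.* Given the earlier outputs, a neuron has at most $(n+s)^f$ choices of f sources, zero weights being allowed. Each choice gives at most $(m^2+1)^{f+1}$ lists of outputs, since half-spaces in $\mathbb R^f$ have VC dimension $f+1$. This proves the count.

For the second claim, use only $n_0=\min\{n,\lceil\log m\rceil\}$ coordinates. By comparing volumes, a maximal set of points at mutual distances at least 1 in a ball of diameter $2^L$ has at least $2^{n_0(L-1)}\ge m$ members. All $2^m-2$ dichotomies of m of them are solved with *size* S. Thus

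$$m\le CS\min\{\Delta,S+\lceil\log m\rceil\}\log m,$$

which gives $S\ge cB$. □

To go beyond B we must recover the factor $\log m$ lost in this count. We use the symmetrization of Vapnik and Chervonenkis [17] with a much longer second sample, as in [10].

Let $\mu_1,\dots,\mu_n$ be distributions on pairs of points. Draw $N=\lfloor m/2\rfloor$ independent pairs, using the $\mu_i$ in cyclic order. Call the family *admissible* if, with probability at least 1/2, the points can be labelled so that every pair is opposite and $D/d\le2^L$.

**Proposition 8.** *There is an absolute $c_0>0$ with the following property. Let $n\le m/2$, let K be an integer with $2\le K\le m$, and suppose*

$$S\min\{\Delta,n+S\}\le c_0\,m\log K/\log m. \tag{7}$$

*Then, for every admissible family, one network of size S separates a pair from $\mu_i$ with probability above $1/(2K)$ for more than n/2 indices i.*

*Proof.* Suppose not. Let $\mathcal E$ be the event that some network of *size* S separates all N pairs. Admissibility gives $P(\mathcal E)\ge1/2$.

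Extend each pair to a *row* of K pairs, by appending $K-1$ independent draws from the same distribution. Call a row *single*, for a given network, if exactly one of its pairs is separated. Let $\mathcal E'$ be the event that some network of *size* S has at least N/8 single rows and separates the first pair in each of its single rows.

Fix first pairs in $\mathcal E$, and a network separating them. Each index is used at least $\lfloor N/n\rfloor\ge N/(2n)$ times. So at least N/4 rows have separation probability at most $1/(2K)$. These rows are single independently, each with probability at least 1/2. Consequently $P(\mathcal E')\ge P(\mathcal E)/2\ge1/4$.

On the other hand, fix all NK pairs and permute each row uniformly at random. This does not change their joint distribution. A given table witnesses $\mathcal E'$ with probability at most $K^{-N/8}$. Proposition 7 and (7) give

$$P(\mathcal E')\le K^{Cc_0m-N/8}<1/4$$

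when $c_0$ is small, a contradiction. □

Proposition 8 may supply only rare events, a different one for each i. We must exclude the possibility that the same neurons measure one direction accurately on one event, and an independent direction on another. The next result does this. Its determinant recursion is familiar from the ellipsoid method (see [11] for related search problems). Here, however, a single ellipsoid has to serve almost all the inputs.

**Proposition 9.** *Let x be a standard Gaussian vector in $\mathbb R^n$. In any network of size s, each sum (1) can be multiplied by a positive constant so that*

$$\det\Big(I+\sum_gh_gh_g^{\mathsf T}\Big)\le C^s,\qquad P\big(|t_g(x)|\le\tau\big)\le Cn\tau^{2/5} \tag{8}$$

*for all $\tau>0$ and all g with $h_g\ne0$.*

*Proof.* Number only the neurons with $h_g\ne0$. Each $\theta_g$ is then a function of the signs of $t_1,\dots,t_{g-1}$, and $t_g\ne0$ almost surely.

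Let $\Lambda\ge1$ be a constant, fixed below. Starting from $M_0=I$, scale neuron g so that $h_g^{\mathsf T}M_{g-1}^{-1}h_g=1$, and put

$$M_g=M_{g-1}+\Lambda h_gh_g^{\mathsf T}.$$

Each step multiplies the determinant by $1+\Lambda$. This proves the first claim.

*Noisy observations.* Let $G_1,G_2,\dots$ be independent of each other and of x, with density $u^3e^{-u}/6$ on $u>0$. Put $Y_g=G_g/t_g(x)$, and write $E_g$ for expectation given $Y_1,\dots,Y_g$.

These observations reveal the signs of $t_1,\dots,t_g$. Given them, $t_1,\dots,t_{g+1}$ are therefore known affine functions of x. The density of $Y_a$ given $t_a$ is $t_a^4|y|^3e^{-t_ay}/6$ on $t_ay>0$. So x has conditional density

$$p_g(x)\ \propto\ e^{-|x|^2/2}\prod_{a\le g}(Y_at_a)_+^4\,e^{-Y_at_a}.$$

This function is twice continuously differentiable, and it and its derivatives decay rapidly. Hence $\int\nabla^2p_g=0$, and its Fisher information matrix is

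$$J_g=\int_{p_g>0}\frac{\nabla p_g\nabla p_g^{\mathsf T}}{p_g}=E_gH_g,\qquad H_g=-\nabla^2\ln p_g=I+4\sum_{a\le g}\frac{h_ah_a^{\mathsf T}}{t_a^2}. \tag{9}$$

*The potential.* On positive semidefinite matrices, $\varphi(P)=\operatorname{tr}P^{1/5}$ is concave. It is also subadditive, by Rotfel'd's inequality (see [7]). Put

$$\Phi_g=\varphi\big(M_g^{-1/2}J_gM_g^{-1/2}\big),$$

so that $\Phi_0=n$. We claim that

$$E_{g-1}\Phi_g\le\Phi_{g-1}. \tag{10}$$

The potentials depend only on the eigenvalues of $M_g^{-1}J_g$, so a linear change of coordinates preserves them. We may thus assume $M_{g-1}=I$, and then $h=h_g$ is a unit vector. Write $J=J_{g-1}$, $M=M_g$ and $q=1/(h^{\mathsf T}J^{-1}h)$. Jensen's inequality in an eigenbasis of J gives

$$q^{1/5}\le h^{\mathsf T}J^{1/5}h\le\varphi(J)=\Phi_{g-1}. \tag{11}$$

Let ψ be the density of $t_g$ given $Y_1,\dots,Y_{g-1}$. The vector $v=qJ^{-1}h$ has $h\cdot v=1$. Integrating over the level sets of $t_g$ and using the Cauchy–Schwarz inequality, we get

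$$\sup\psi\le\int|\psi'|\le\int|v\cdot\nabla p_{g-1}|\le\sqrt{v^{\mathsf T}Jv}=\sqrt q .$$

Splitting the integral at $|t_g|=q^{-1/2}$ gives

$$E_{g-1}|t_g|^{-\beta}\le5q^{\beta/2}\qquad(0<\beta\le1/2). \tag{12}$$

*The effect of one observation.* By (9), $J_g=A+\xi hh^{\mathsf T}$, where

$$A=E_gH_{g-1},\qquad E_{g-1}A=J,\qquad \xi=4Y_g^2\,E_gG_g^{-2}.$$

Hölder's inequality and (12), with $\beta=1/2$, give an absolute $C_1$ such that

$$E_{g-1}\xi^{1/5}\le4^{1/5}\big(E_{g-1}|Y_g|^{1/2}\big)^{4/5}\big(EG_g^{-2}\big)^{1/5}\le C_1q^{1/5}.$$

We have $M^{-1}=I-\gamma hh^{\mathsf T}$ with $\gamma=\Lambda/(1+\Lambda)\ge1/2$, and $h^{\mathsf T}M^{-1}h=1/(1+\Lambda)$. Subadditivity and then concavity yield

$$E_{g-1}\Phi_g\le\varphi\big(M^{-1/2}JM^{-1/2}\big)+C_1(1+\Lambda)^{-1/5}q^{1/5}.$$

The matrix in the first term has the same eigenvalues as $J^{1/2}M^{-1}J^{1/2}=J-\gamma J^{1/2}hh^{\mathsf T}J^{1/2}$. The gradient of φ at J is $J^{-4/5}/5$. By concavity and (11), that term is at most

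$$\varphi(J)-\frac\gamma5\,h^{\mathsf T}J^{1/5}h\ \le\ \Phi_{g-1}-\frac{q^{1/5}}{10}.$$

Choosing Λ with $(1+\Lambda)^{1/5}\ge10C_1$ proves (10).

Finally, (10)–(12) give $E|t_g|^{-2/5}\le5E\Phi_{g-1}\le5n$. Markov's inequality gives the second claim in (8). □

We can now prove the main result.

**Proposition 10 (main theorem).** *Let $m\ge2$, $n\ge1$, $\Delta\ge2$, $L\ge2$ and $0<\varepsilon\le1$. If $m\le2^{n(L-1)}$, then*

$$c\,\varepsilon\,F(L-\varepsilon\log m)\ \le\ S(m,n,L,\Delta)\ \le\ \frac C\varepsilon\,F(L+\varepsilon\log m), \tag{13}$$

*where F is given by (2)–(3) and c, C are absolute constants. The upper bound holds without the condition $m\le2^{n(L-1)}$.*

*Proof.* The upper bound follows by taking the better of Propositions 4 and 6. Proposition 7 gives $S\ge cB$. It remains to bound S from below by the other two terms of F.

*Pairs on the axes.* Let $A=\lfloor2^{L-1}\rfloor\ge2^{L-2}$, and let $e_i$ be the i-th unit vector. Let $\mu_i$ be the distribution of $(ae_i,(a+1)e_i)$, with a uniform in $\{0,\dots,A-1\}$. Labelling by the parity of the coordinate sum shows that this family is admissible.

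If axis i meets $u_i$ cells, a pair from $\mu_i$ is separated with probability at most $(u_i-1)/A$. If $q_i$ neurons read coordinate i, then

$$u_i\le2^{q_i},\qquad u_i-1\le\sum_{g\text{ reads }i}2^{\Delta-k_g}. \tag{14}$$

Indeed, on the axis the outputs of these $q_i$ neurons determine the whole pattern, and each possible value of $\theta_g$ gives only one cut.

*The second term.* If $L\le8\log m$, then $L=O(B)$ and there is nothing to prove. Otherwise we may take $n=1$, since S is nondecreasing in n. If $S\le L/2$, then by (14) every network of *size* S has separation probability at most $2^{2-L/2}\le1/(2m)$. So (7) must fail for $K=m$, which means that $S(S+1)>c_0m$. In all cases $S\ge c\min\{L,\sqrt m\}$.

*The third term.* Return to general n, and put $j=\varepsilon\log m$. We must prove

$$S\ge c\,\varepsilon\min\{T(L-j),\,m/\Delta\}. \tag{15}$$

To distinguish the origin from unit vectors, a network must read each of their coordinates. Hence $S\ge\min\{n,m-1\}/\Delta$. Four cases of (15) are now immediate:

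- if $n>m/2$, then $S\ge m/(2\Delta)$;
- if $n\le m/2$ and $L-j<1$, then $T(L-j)\le3\lceil n/\Delta\rceil\le3S$;
- if $j<20$, then $\varepsilon m/\Delta\le20B$;
- if $S\Delta>c_0\varepsilon m/4$, there is nothing to prove.

Assume that none of these cases occurs. Take $K=\lfloor2^{j/2-3}\rfloor$. Then $\log K\ge j/4$, so (7) holds. By Proposition 8, some network of *size* S has

$$u_i-1>A/(2K)\ge2^{L-j/2}$$

on more than n/2 axes. On these axes $q_i\ge L/2$. Moreover $q_i\le S$, $\sum_iq_i\le S\Delta$ and $\sum_gk_g2^{\Delta-k_g}\le S2^{\Delta-1}$. Thus (14) gives

$$S\ge L/2,\qquad S\ge\frac{nL}{4\Delta},\qquad S\ge n2^{L-\Delta-j/2}. \tag{16}$$

*Gaussian pairs.* Put $\kappa=(\Delta-L)_++5\log m$. We show that also

$$S\ge c\,nL/\kappa. \tag{17}$$

If $L<20\log m$, then $\Delta\le4\kappa$, and (17) follows from (16). So let $L\ge20\log m$.

Put $\eta=m^22^{-L}$, and let $\mu_i$ be the distribution of $(x,x+\eta e_i)$ with x standard Gaussian. With probability at least 1/2, the N sampled vectors x have norms at most $m^2/4$ and first coordinates at least 2η apart. Label them positive and their partners negative. Then $d\ge\eta$ and $D\le m^2$, so the family is admissible.

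Take the network given by Proposition 8 with $K=m$, scaled as in Proposition 9. Recall that $S\le m$. For more than n/2 indices i, there is then a neuron $g=g(i)$ which is the first to differ on the pair with probability above $1/(2m^2)$. On that event both points have the same $\theta_g$. Hence $h_{g,i}\ne0$ and

$$P\big(|t_g(x)|\le\eta|h_{g,i}|\big)>1/(2m^2). \tag{18}$$

This has two consequences.

First, each possible value of $\theta_g$ contributes at most η to the probability in (18), because $h_g\cdot x$ is Gaussian with standard deviation at least $|h_{g,i}|$. So $2^{\Delta-k_g}\eta>1/(2m^2)$, which gives $k_g\le\kappa$.

Second, (8) and (18) give

$$|h_{g,i}|\ge\eta^{-1}(2Cm^3)^{-5/2}\ge2^Lm^{-10}\ge2^{L/2}.$$

Among these indices choose $i_1,i_2,\dots,i_r$ greedily, so that $i_b$ is not read by any $g(i_a)$ with $a<b$. Each choice excludes at most κ indices, so $r\ge n/(2\kappa)$. The matrix $(h_{g(i_a),i_b})_{a,b}$ is triangular, and its diagonal entries have absolute value at least $2^{L/2}$.

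By the Cauchy–Binet formula, the determinant in (8) is at least the square of any minor of the matrix with rows $h_g$. Therefore $C^S\ge2^{rL}$, which proves (17).

*Combining the bounds.* In (2) take

$$k=\min\big\{\Delta,\ \lfloor(\Delta-L)_++j/2\rfloor\big\}.$$

Then $L-j+k-\Delta\le(L-\Delta)_+-j/2$, and so

$$T(L-j)\le2L+\frac{2nL}k+n2^{L-\Delta-j/2}.$$

Either $k=\Delta$ or $k\ge\varepsilon\kappa/20$. By (16) and (17), the right-hand side is $O(S/\varepsilon)$. This proves (15), and with it (13). □

We list some consequences, all under the conditions $L\ge2$ and $m\le2^{n(L-1)}$.

- **Arbitrary data-sets.** If $L\ge\min\{\Delta,\sqrt m\}+2\log m$, then in every dimension
$$S=\Theta(m/\Delta+\sqrt m).$$
This follows from (6) and from (13) with $\varepsilon=1$, since $T(\ell)\ge n2^{\ell-\Delta}$.

- **Large or unlimited *fan-in*.** If $\Delta\ge\sqrt{m\log m}$, the last term of F is at most B, and
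$$S=\Theta\Big(\sqrt{m/\log m}+\min\{L,\sqrt m\}\Big).$$

- **Precision below the *fan-in*.** If $2\log m\le L\le\Delta-2\log m$, then
$$S=\Theta\Big(B+\min\{L,\sqrt m\}+\min\Big\{\frac{nL}{\Delta-L},\frac m\Delta\Big\}\Big).$$
Indeed, for $\ell=L\pm\log m$, the choice $k=\lfloor\Delta-\ell\rfloor$ gives the upper bound, while any $k>2(\Delta-\ell)$ costs more than m in (2).

- **A threshold in D/d.** Let $n\Delta^2\log^2m\le m$, put $L^*=\Delta+\log(m/(n\Delta))$, and fix $0<\varepsilon\le1$. With constants depending only on ε,
$$S=\begin{cases}\Theta\big(m/(\Delta\log m)\big)&\text{if }L\le L^*-\varepsilon\log m,\\[2pt] \Theta(m/\Delta)&\text{if }L\ge L^*+\varepsilon\log m.\end{cases}$$
The first line uses $k=1$ and (13) with ε/2. The second uses $T(\ell)\ge n2^{\ell-\Delta}$.

- **Where the bounds meet in general.** For $a\ge0$ we have $T(\ell)\le T(\ell+a)\le2^{a+1}T(\ell)$. Hence $S=\Theta(F(L))$, with constants depending only on ε, whenever $T(L)$ lies outside $[m^{1-\varepsilon}/\Delta,\ m^{1+\varepsilon}/\Delta]$.

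- **Comparison with (4).** For $\Delta\le\sqrt m$, the bound (6) replaces the factor $nL/\Delta^2$ by $1/\Delta$. For constant *fan-in* this gains a factor of order nL. For large *fan-in*, the upper estimate in (4) does not hold in general. With $n=1$, $L=1+\log m$ and $\Delta=\lfloor m^{1/4}\rfloor$ it would give $O(\sqrt m\log m)$, whereas $S\ge c\,m^{3/4}/\log m$.

## 5. Conclusions

When m well-separated points fit in the available space, the worst-case *size* of a threshold network lies between the orders $m/(\Delta\log m)+\sqrt{m/\log m}$ and $m/\Delta+\sqrt m$. The dimension and the ratio D/d can thus change it by at most a factor $O(\log m)$. Proposition 10 describes this change, up to a factor $m^{\pm\varepsilon}$ in D/d.

We have not determined the exact order throughout the transition range $T(L)=m^{1+o(1)}/\Delta$, although the first three consequences above cover parts of it. Our constructions also use real weights, shortcut connections and unrestricted depth. Finding the corresponding formula for constant depth, or for weights of limited precision, is left open.
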